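# Lipschitz parametrization of solution sets of parametric mixed implicit quasi-variational inclusions with convex finite-dimensional set-valued data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ding's parametric completely generalized mixed implicit quasi-variational inclusion is considered in a real Hilbert space. For Lipschitz data satisfying a contraction condition, its solution set is known to be Lipschitz continuous in the Hausdorff metric. We prove that if, in addition, four of the set-valued mappings have convex values of bounded finite dimension, then the solution set has a single-valued Lipschitz parametrization. In particular, every solution lies on a Lipschitz solution function defined for all parameters. The contraction constant may be any number less than one. We also prove that the fixed point set of a set-valued contraction of a Hilbert space, with compact convex values of bounded finite dimension, is a Lipschitz retract of the space. Without convexity, a continuous solution function need not exist.

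*MSC:* 49J40; 47H04; 47H10; 49J53; 54C65

*Keywords:* Parametric quasi-variational inclusion; $h$-maximal monotone mapping; Set-valued contraction; Lipschitz selection; Sensitivity analysis

## 1. Introduction

Variational inequalities and inclusions model equilibria whose data are seldom known exactly, so one needs to know how their solutions respond to a change of parameter. When the solution is unique, the natural answer is a Lipschitz solution function $\lambda\mapsto x(\lambda)$, as in Dafermos [3]. For strongly monotone quasi-variational inequalities, Nesterov and Scrimali [13] and Wachsmuth [19] enlarged the range of constants in which the solution is unique.

With set-valued data there is usually a whole set $S(\lambda)$ of solutions. Ding [4] introduced a general inclusion of this kind, involving the $h$-maximal monotone mappings of Fang and Huang [5]. He used the theorems of Nadler [12] and Lim [10] to show that $S(\lambda)$ is nonempty, closed and Lipschitz continuous in the Hausdorff metric. Related results for other operators, spaces and systems appear in [2,7,8,17]. A Hausdorff estimate compares two parameters at a time. It does not provide a solution function, even a continuous one.

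More is known for contractions with convex values. Ricceri [14] proved that their fixed point sets are absolute retracts, and Rybiński [15] obtained fixed points depending continuously on a parameter. To obtain Lipschitz dependence, one can parametrize the data by Steiner points [1, Chapter 9] and apply Banach's theorem. However, this multiplies the contraction constant by a factor that grows with the dimension of the values (see [18]). That argument therefore covers only contraction constants below a dimension-dependent threshold.

In this paper we obtain Lipschitz dependence for every contraction constant less than one. We assume a contraction condition implied by the one used in [4], and that the mappings $A,D,E,F$ of the problem have convex values of bounded finite dimension. Theorem 3.4 then gives a Lipschitz mapping $\hat x$ such that
$$S(\lambda)=\{\hat x(v,\lambda):v\in H^4\}\quad\text{for all }\lambda .$$
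The space and the parameter set may be infinite-dimensional. If the space is finite-dimensional, convexity is the only added assumption, and Example 3.1 shows that it cannot be omitted. For compact convex values of bounded finite dimension in a Hilbert space, we also obtain Lipschitz versions of the theorems of Ricceri and Rybiński. To our knowledge these results are new.

The proof cuts the values of a contraction by a flat ellipsoid. The cut lowers their dimension and increases the contraction constant only slightly. Induction on the dimension of the values is a familiar device in Lipschitz selection theory (see [6]). The difficulty here is to keep the constant below one.

## 2. Preliminaries

Let $H$ be a real Hilbert space, $C(H)$ the family of its nonempty compact subsets and $\tilde H$ the Hausdorff metric. In any normed space, $\mathbb B(y,t)$ is the closed ball with centre $y$ and radius $t$, and $\mathbb B=\mathbb B(0,1)$.

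**Definition 2.1.** Let $h:H\to H$. A monotone mapping $M:H\to2^H$ is *$h$-maximal monotone* if $h+\rho M$ is onto for every $\rho>0$.

**Lemma 2.1** (Fang and Huang [5]). *If $h$ is $r$-strongly monotone and $M$ is $h$-maximal monotone, then $R^h_{M,\rho}=(h+\rho M)^{-1}$ is single-valued and $(1/r)$-Lipschitz on $H$.*

Fix $w\in H$ and a nonempty open set $\Omega\subset H$. Let $N:H^3\times\Omega\to H$, $W:H^2\times\Omega\to H$, $m,i,j:H\times\Omega\to H$, $A,B,C,D,E,F,G:H\times\Omega\to C(H)$ and $M:H^2\times\Omega\to2^H$, where each $M(\cdot,f,\lambda)$ is $h$-maximal monotone. Put
$$P(x,\lambda)=A(i(x,\lambda),\lambda)\times D(x,\lambda)\times E(x,\lambda)\times F(x,\lambda).$$
The problem of [4] is to find $x\in H$, $(a,d,e,f)\in P(x,\lambda)$, $b\in B(x,\lambda)$, $c\in C(x,\lambda)$ and $g\in G(x,\lambda)$ such that
$$w\in W(j(e,\lambda),a,\lambda)-N(b,c,d,\lambda)+M(g-m(x,\lambda),f,\lambda).\tag{2.1}$$
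The set of all such $x$ is $S(\lambda)$. In the *frozen problem*, $y=(a,d,e,f)\in H^4$ is given and the requirement $y\in P(x,\lambda)$ is dropped.

We use the following conditions. There are a norm $\|y\|=\max_{1\le\nu\le4}\|y_\nu\|/\alpha_\nu$ on $H^4$, with weights $\alpha_\nu>0$, and constants $0\le\vartheta<1$, $L>0$ such that:

**(H1)** $\tilde H(P(x,\lambda),P(x',\lambda'))\le\|x-x'\|+L\|\lambda-\lambda'\|$.

**(H2)** For every $(y,\lambda)$, exactly one $x=X(y,\lambda)$ solves the frozen problem, and
$$\|X(y,\lambda)-X(y',\lambda')\|\le\vartheta\|y-y'\|+L\|\lambda-\lambda'\|.$$

### 2.1. Special cases

**(I)** The setting of the Lipschitz assertion of [4, Theorem 3.4] is as follows. All constants are positive.

- **(D1)** $A,\dots,G,m,i,j$ are Lipschitz in the first argument with constants $L_A,\dots,L_G,L_m,L_i,L_j$. The mappings $N$ and $W$ are Lipschitz in their $\nu$th argument from $H$ with constants $L_{(N,\nu)}$ and $L_{(W,\nu)}$. The mapping $h$ is $r$-strongly monotone and $L_h$-Lipschitz.
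- **(D2)** For all $b,c,d\in H$ and $\lambda\in\Omega$, the following set-valued mappings of $x$ are monotone:
$$G(x,\lambda)-\delta x,\qquad -N(B(x,\lambda),c,d,\lambda)-\gamma x,\qquad \sigma x-N(b,C(x,\lambda),d,\lambda).$$
- **(D3)** $R^h_{M(\cdot,f,\lambda),\rho}(z)$ is $\mu$-Lipschitz in $f$.
- **(D4)** This resolvent and $A,\dots,G,m,i,j,N,W$ are Lipschitz in $\lambda$, uniformly in the other arguments.
- **(D5)** $\theta_0+\theta_1<1$, where
$$\begin{aligned}\theta_0={}&\Big(1+\frac1r\Big)\Big(\sqrt{1-2\delta+L_G^2}+L_m\Big)+\frac{L_G+L_m}{r}\sqrt{1-2r+L_h^2}\\&+\frac1r\sqrt{1-2\rho(\gamma-\sigma)+\rho^2(L_{(N,1)}L_B+L_{(N,2)}L_C)^2},\\ \theta_1={}&\frac\rho r\big(L_{(N,3)}L_D+L_{(W,1)}L_jL_E+L_{(W,2)}L_AL_i\big)+\mu L_F.\end{aligned}$$

Condition (D5) is the inequality $\theta<1$ on which the proofs in [4] rest; see Remark 3.1. Theorem 3.2 shows that (D1)–(D5) imply (H1) and (H2).

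**(II)** Consider the problem $w\in T(x)+\mathcal N_K(x-f)$, $f\in F(x,\lambda)$. Here $\mathcal N_K$ is the normal cone to a nonempty closed convex set, $T$ is $\gamma$-strongly monotone and $L_T$-Lipschitz, and $F$ is as in (D1) and (D4). We have
$$\langle T(x)-T(x'),x-x'\rangle\ge\tau\|T(x)-T(x')\|\,\|x-x'\|$$
with $\tau=\gamma/L_T$. If $T$ is the gradient of a convex function, this holds with $\tau=2\sqrt{\gamma L_T}/(\gamma+L_T)$, by [19, Lemma 3.4].

The frozen problem is uniquely solvable, and its solutions satisfy $\langle T(x)-T(x'),x-x'-(f-f')\rangle\le0$. Hence $\|x-x'\|\le\|f-f'\|/\tau$, and (H1), (H2) hold when $L_F<\tau$. These are the ranges obtained in [13,19] for single-valued $F$.

**(III)** Let $h=I$, $B(x,\lambda)=G(x,\lambda)=\{x\}$ and $N(b,c,d,\lambda)=d-b$, and let all other data except $D$ vanish. Then (2.1) is the fixed point problem $x\in D(x,\lambda)$.

### 2.2. Auxiliary results

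Let $\mathcal H$ be a product of finitely many real Hilbert spaces $H_\nu$, with norm $\|y\|=\max_\nu\|y_\nu\|$. Let $\Lambda$ be a nonempty subset of a real Hilbert space. Denote by $\mathcal K_n$ the family of products $K=\prod_\nu K_\nu$ of nonempty compact convex sets with $\sum_\nu\dim K_\nu\le n$. For products, distances, diameters and Hausdorff distances are the maxima of the corresponding quantities for the factors.

**Definition 2.2.** Let $0\le\vartheta<1$ and $L>0$. A mapping $Y:\mathcal H\times\Lambda\to C(\mathcal H)$ is a *$(\vartheta,L)$-contraction* if
$$\tilde H(Y(y,\lambda),Y(y',\lambda'))\le\vartheta\|y-y'\|+L\|\lambda-\lambda'\|.$$
We write $\operatorname{res}_Y(y,\lambda)=\operatorname{dist}(y,Y(y,\lambda))$ and $\Gamma_Y(\lambda)=\{y:y\in Y(y,\lambda)\}$.

**Lemma 2.2** (cf. [10,12,16]). *For a $(\vartheta,L)$-contraction $Y$, each $\Gamma_Y(\lambda)$ is nonempty and compact, and*
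$$\operatorname{dist}(y,\Gamma_Y(\lambda))\le\frac{\operatorname{res}_Y(y,\lambda)}{1-\vartheta},\qquad \tilde H(\Gamma_Y(\lambda),\Gamma_Y(\lambda'))\le\frac{L\|\lambda-\lambda'\|}{1-\vartheta}.\tag{2.2}$$
*Moreover, for $y\in\Gamma_Y(\lambda)$,*
$$\max_{p\in Y(y,\lambda)}\|p-y\|\ge\frac{1-\vartheta}{2}\operatorname{diam}\Gamma_Y(\lambda).\tag{2.3}$$

**Proof.** Put $y^0=y$ and let $y^{k+1}$ be a point of $Y(y^k,\lambda)$ nearest to $y^k$. Then $\|y^{k+1}-y^k\|\le\vartheta^k\operatorname{res}_Y(y,\lambda)$, and the limit is a fixed point. This proves the first inequality in (2.2), which implies the second.

If $y,y'\in\Gamma_Y(\lambda)$, some $p\in Y(y,\lambda)$ satisfies $\|p-y'\|\le\vartheta\|y-y'\|$. Then $\|p-y\|\ge(1-\vartheta)\|y-y'\|$. This proves (2.3) and shows that the closed set $\Gamma_Y(\lambda)$ is bounded.

If finitely many balls $\mathbb B(z_k,t)$ cover $\Gamma_Y(\lambda)$, then this set lies within distance $\vartheta t$ of the compact set $\bigcup_kY(z_k,\lambda)$. So finitely many balls of radius $(1+\vartheta)t/2$ cover it. By repetition it is totally bounded. $\square$

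The next lemma supplements the classical Steiner point (see [1,18]) with an inscribed ellipsoid.

**Lemma 2.3.** *There is $\kappa=\kappa(n)\ge1$ with the following property. To each $K\in\mathcal K_n$ one can assign a point $\operatorname{st}K$ and a block diagonal operator $\Sigma(K)$, whose blocks are self-adjoint, positive semidefinite and of finite rank, so that:*

(a) *$\operatorname{st}$ and $\Sigma$ are $\kappa$-Lipschitz on $\mathcal K_n$, the latter in the operator norm;*

(b) *$\operatorname{st}K+\Sigma(K)\mathbb B\subset K$;*

(c) *$\kappa^{-1}\operatorname{diam}K\le\|\Sigma(K)\|\le\frac12\operatorname{diam}K$.*

**Proof.** It suffices to treat one factor. Let $V\ne\{0\}$ be a finite-dimensional linear subspace containing $K$. Let $\xi$ be a standard Gaussian vector in $V$, and $\varphi$ the support function of $K$ on $V$. Almost everywhere, $\nabla\varphi(\xi)\in K$ and $\langle\nabla\varphi(\xi),\xi\rangle=\varphi(\xi)$. Define
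$$\operatorname{st}K=\mathbb E\nabla\varphi(\xi),\qquad \Sigma_0v=\mathbb E[\langle\xi,v\rangle\nabla\varphi(\xi)],\qquad\Sigma(K)=\Sigma_0/\sqrt{n+1}.$$
Enlarging $V$ adds to $\xi$ an independent centred component on which $\nabla\varphi$ does not depend. Hence the definitions do not depend on $V$.

The operator $\Sigma_0$ vanishes on $V^\perp$ and has range in $V$. For $v,v'\in V$, integration by parts gives
$$\operatorname{st}K=\mathbb E[\varphi(\xi)\xi],\qquad\langle\Sigma_0v,v'\rangle=\mathbb E\big[\varphi(\xi)(\langle\xi,v\rangle\langle\xi,v'\rangle-\langle v,v'\rangle)\big].$$
Thus $\Sigma_0$ is self-adjoint. Two sets $K,K'$ lie in a common $V$ of dimension at most $2n+2$, and their support functions differ at $\xi$ by at most $\tilde H(K,K')\|\xi\|$. So these formulas also give (a).

Let $v\in V$ be a unit vector. When the component of $\xi$ orthogonal to $v$ is fixed, $\langle\nabla\varphi(\xi),v\rangle$ is a nondecreasing function of the centred variable $\langle\xi,v\rangle$. Hence $\langle\Sigma_0v,v\rangle\ge0$.

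Now take $\dim V\le n+1$. The vector $U=\xi/\|\xi\|$ is independent of $\|\xi\|$, and $\nabla\varphi(\xi)=\nabla\varphi(U)$. For $\|v\|\le1$,
$$\operatorname{st}K+\frac{\Sigma_0v}{\mathbb E\|\xi\|}=\mathbb E\big[(1+\langle U,v\rangle)\nabla\varphi(U)\big]\in K,$$
because the weight is nonnegative and has mean one. Since $\mathbb E\|\xi\|\le\sqrt{n+1}$, we obtain (b), and with it the upper bound in (c). Finally, for $p,q\in K$,
$$(n+1)\|\Sigma_0\|\ge\operatorname{tr}\Sigma_0=\mathbb E\varphi(\xi)\ge\mathbb E\max\{\langle\xi,p\rangle,\langle\xi,q\rangle\}=\frac{\|p-q\|}{\sqrt{2\pi}}.\qquad\square$$

We need a variant of the intersection lemma of [1, Chapter 9].

**Lemma 2.4.** *Let $0<\varepsilon\le1$. For $y\in\mathcal H$, $K\in\mathcal K_n$ and $\omega\ge0$, put*
$$J_\varepsilon(y,K,\omega)=K\cap\mathbb B\big(y,(1+\varepsilon)\operatorname{dist}(y,K)+\omega\big)\in\mathcal K_n.$$
*Then $\tilde H(J_\varepsilon(y,K,\omega),J_\varepsilon(y',K',\omega'))\le10\Delta/\varepsilon$, where $\Delta=\|y-y'\|+\tilde H(K,K')+|\omega-\omega'|$.*

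**Proof.** Assume $\Delta>0$. Let $q\in K'$ be nearest to $y'$, and put $\tau=\|q-y'\|$. Given $p\in J_\varepsilon(y,K,\omega)$, choose $p'\in K'$ with $\|p-p'\|\le\tilde H(K,K')$. Then $\|p'-y'\|\le(1+\varepsilon)\tau+\omega'+3\Delta$.

Put $t=3\Delta/(\varepsilon\tau+\omega'+3\Delta)$. The point $p''=(1-t)p'+tq$ belongs to $J_\varepsilon(y',K',\omega')$, and
$$\|p''-p'\|\le t(3\tau+\omega'+3\Delta)\le9\Delta/\varepsilon.$$
The claim follows by symmetry. $\square$

**Lemma 2.5.** *Let $Y$ be a $(\vartheta,L)$-contraction with values in $\mathcal K_n$, let $u:\Lambda\to\mathcal H$ be $L$-Lipschitz, and let $\eta>0$. There is $\bar u:\Lambda\to\mathcal H$ such that*
$$\operatorname{res}_Y(\bar u(\lambda),\lambda)\le\eta\operatorname{res}_Y(u(\lambda),\lambda),\qquad\|\bar u(\lambda)-u(\lambda)\|\le\frac{3\operatorname{res}_Y(u(\lambda),\lambda)}{1-\vartheta},$$
*and $\operatorname{Lip}(\bar u)/L$ is bounded in terms of $n,\vartheta,\eta$ only.*

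**Proof.** Put $\varepsilon=(1-\vartheta)/2$, $u^0=u$ and
$$u^{k+1}(\lambda)=\operatorname{st}J_\varepsilon\big(u^k(\lambda),Y(u^k(\lambda),\lambda),0\big)\in Y(u^k(\lambda),\lambda).$$
Each step has length at most $1+\varepsilon\le3/2$ times the current residual. The new residual is at most $\vartheta(1+\varepsilon)\le(1+\vartheta)/2$ times the old one. By Lemmas 2.3 and 2.4,
$$\operatorname{Lip}(u^{k+1})\le\frac{10\kappa}{\varepsilon}\big(2\operatorname{Lip}(u^k)+L\big).$$
Take $\bar u=u^k$ for the least $k$ with $((1+\vartheta)/2)^k\le\eta$. $\square$

The Lipschitz bound in Lemma 2.5 tends to infinity as $\eta\to0$, so it gives no Lipschitz bound for the limit. The next two lemmas allow us to stop after boundedly many steps.

**Lemma 2.6.** *Let $\omega:\Lambda\to[0,\infty)$, $z:\Lambda\to\mathcal H$ and $\tau,L>0$ satisfy*
$$\|z(\lambda)-z(\lambda')\|\le\tau\big(\omega(\lambda)+L\|\lambda-\lambda'\|\big)\quad\text{for all }\lambda,\lambda'\in\Lambda.$$
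*Then some $2\tau L$-Lipschitz mapping $u:\Lambda\to\mathcal H$ satisfies $\|u(\lambda)-z(\lambda)\|\le4\tau\omega(\lambda)$ for all $\lambda$.*

**Proof.** By Zorn's lemma, choose a maximal set $\Lambda_0\subset\Lambda$ whose distinct points satisfy $L\|\lambda-\lambda'\|\ge\min\{\omega(\lambda),\omega(\lambda')\}$. On $\Lambda_0$ the mapping $z$ is $2\tau L$-Lipschitz.

The Kirszbraun–Valentine theorem [9] states that a Lipschitz mapping from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant. Applied to each component, it gives an extension $u$ of $z|_{\Lambda_0}$. If $\lambda\notin\Lambda_0$, maximality gives $\lambda'\in\Lambda_0$ with $L\|\lambda-\lambda'\|<\omega(\lambda)$. Both $u(\lambda)$ and $z(\lambda)$ are then within $2\tau\omega(\lambda)$ of $z(\lambda')$. $\square$

**Lemma 2.7.** *In a real Hilbert space, let $u$ be a point and $T$ a self-adjoint operator with $0\le T\le\ell I$, where $\ell>0$. Let $0<\varepsilon\le1/8$ and put*
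$$Z=u+\varepsilon(\ell I-T)\mathbb B.$$
*Let $K$ be a compact convex set with $\operatorname{dist}(u+Tv,K)\le\varepsilon^2\ell$ for all $v\in\mathbb B$. Then $K\cap Z\neq\emptyset$ and, for every point $z$,*
$$\operatorname{dist}(z,K\cap Z)\le\frac{\operatorname{dist}(z,K)}{1-4\varepsilon}+3\operatorname{dist}(z,Z).\tag{2.4}$$

**Proof.** We may assume $u=0$ and $\ell=1$. The set $Z\subset\varepsilon\mathbb B$ is convex and weakly compact. Let $\Pi$ be the metric projection onto it. We claim that
$$\operatorname{dist}(\Pi p,K)\le4\varepsilon\|p-\Pi p\|\qquad(p\in K).\tag{2.5}$$
Put $q=\Pi p$ and $\zeta=p-q$, and assume $\zeta\ne0$. Since $q$ maximizes $\langle\zeta,\cdot\rangle$ on $Z$,
$$(I-T)^2\zeta=\tau q,\qquad\text{where }\tau=\|(I-T)\zeta\|/\varepsilon.$$
This also holds when $(I-T)\zeta=0$. Therefore $\zeta=\tau q+Tv$ with $v=(2I-T)\zeta$.

Put $\tau'=\tau+2\|\zeta\|$, so that $\|v\|\le\tau'\le2\|\zeta\|/\varepsilon$. By hypothesis, $K$ contains a point $p'=-Tv/\tau'+\chi$ with $\|\chi\|\le\varepsilon^2$. The point $p''=(p+\tau'p')/(1+\tau')\in K$ satisfies
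$$(1+\tau')(p''-q)=\zeta+\tau'(p'-q)=-2\|\zeta\|q+\tau'\chi.$$
The right side has norm at most $4\varepsilon\|\zeta\|$, which proves (2.5).

Now let $z\in Z$. Let $p_0\in K$ be nearest to $z$, put $q_k=\Pi p_k$, and let $p_{k+1}\in K$ be nearest to $q_k$. Both $\|q_0-z\|$ and $\|p_0-q_0\|$ are at most $\operatorname{dist}(z,K)$. By (2.5),
$$\max\{\|q_{k+1}-q_k\|,\|p_{k+1}-q_{k+1}\|\}\le\|p_{k+1}-q_k\|\le4\varepsilon\|p_k-q_k\|.$$
Hence $q_k$ converges to a point of $K\cap Z$ within $\operatorname{dist}(z,K)/(1-4\varepsilon)$ of $z$. For general $z$, apply this to $\Pi z$ and use $1/(1-4\varepsilon)\le2$. $\square$

## 3. Sensitivity analysis of solution set

We begin by expressing (2.1) as a fixed point problem for $y=(a,d,e,f)$. In these variables the convexity of the data is retained.

**Theorem 3.1.** *Assume (H1) and (H2), and put $Y(y,\lambda)=P(X(y,\lambda),\lambda)$. Then $Y$ is a $(\vartheta,2L)$-contraction. The set $\Gamma(\lambda)=\Gamma_Y(\lambda)$ consists of the components $(a,d,e,f)$ of the solutions of (2.1), and $S(\lambda)=X(\Gamma(\lambda),\lambda)$.*

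**Proof.** The contraction estimate follows by composition. A pair $(x,y)$ is part of a solution of (2.1) exactly when $x$ solves the frozen problem for $y$ and $y\in P(x,\lambda)$. This means $x=X(y,\lambda)$ and $y\in Y(y,\lambda)$. $\square$

**Theorem 3.2.** *Conditions (D1)–(D5) imply (H1) and (H2), with weights $(L_AL_i,L_D,L_E,L_F)$ and $\vartheta=\theta_1/(1-\theta_0)$.*

**Proof.** Condition (H1) is immediate for large $L$.

We use an observation of Liu and Li [11]: a monotone Lipschitz mapping $Q:H\to C(H)$ is single-valued. Indeed, given $p,q\in Q(x)$, choose $q_t\in Q(x+t(p-q))$ with $q_t\to q$ as $t\downarrow0$. Then $\langle q_t-p,p-q\rangle\ge0$, so $p=q$.

By (D2), it follows that $G$ is single-valued and that $N(b,c,d,\lambda)$ has the same value $N_0(x,d,\lambda)$ for all $b\in B(x,\lambda)$, $c\in C(x,\lambda)$. Write $v=G(x,\lambda)-m(x,\lambda)$. The frozen problem is equivalent to $x=\Psi(x,y,\lambda)$, where
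$$\Psi(x,y,\lambda)=x-v+R^h_{M(\cdot,f,\lambda),\rho}\big(h(v)-\rho W(j(e,\lambda),a,\lambda)+\rho N_0(x,d,\lambda)+\rho w\big).$$

We estimate as in [4]. Let $\Delta$ denote increments when only $x$ varies. By Lemma 2.1,
$$\|\Delta\Psi\|\le\Big(1+\frac1r\Big)\|\Delta x-\Delta v\|+\frac1r\|\Delta v-\Delta h(v)\|+\frac1r\|\Delta x+\rho\Delta N_0\|.$$
Conditions (D1) and (D2) give $\|\Delta v\|\le(L_G+L_m)\|\Delta x\|$ and
$$\langle\Delta N_0,\Delta x\rangle\le-(\gamma-\sigma)\|\Delta x\|^2,\qquad\|\Delta N_0\|\le(L_{(N,1)}L_B+L_{(N,2)}L_C)\|\Delta x\|.$$
Expanding the squares of $\|\Delta x-\Delta G\|$, $\|\Delta v-\Delta h(v)\|$ and $\|\Delta x+\rho\Delta N_0\|$, we get $\|\Delta\Psi\|\le\theta_0\|\Delta x\|$.

When only $y$ varies, (D1), (D3) and Lemma 2.1 give
$$\|\Delta\Psi\|\le\frac\rho r\big(L_{(W,2)}\|\Delta a\|+L_{(N,3)}\|\Delta d\|+L_{(W,1)}L_j\|\Delta e\|\big)+\mu\|\Delta f\|\le\theta_1\|\Delta y\|.$$
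By (D1) and (D4), $\Psi$ is uniformly Lipschitz in $\lambda$. Banach's theorem now gives (H2), and $\vartheta<1$ by (D5). $\square$

The following selection theorem is the main step.

**Theorem 3.3.** *For every integer $n\ge0$ and every $\vartheta\in[0,1)$ there is $\beta=\beta(n,\vartheta)\ge1$ with the following property. Let $\mathcal H$ and $\Lambda$ be as in Section 2.2, let $Y:\mathcal H\times\Lambda\to\mathcal K_n$ be a $(\vartheta,L)$-contraction, and let $u:\Lambda\to\mathcal H$ be $L$-Lipschitz. Then there is a $\beta L$-Lipschitz mapping $s:\Lambda\to\mathcal H$ such that, for all $\lambda\in\Lambda$,*
$$s(\lambda)\in Y(s(\lambda),\lambda),\qquad\|s(\lambda)-u(\lambda)\|\le\beta\operatorname{res}_Y(u(\lambda),\lambda).$$

**Proof.** We use induction on $n$, for all $\vartheta$ at once. If $n=0$, the fixed point is unique and (2.2) gives $\beta=1/(1-\vartheta)$.

Let $n\ge1$. With $\kappa$ from Lemma 2.3, put
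$$\vartheta'=\frac{1+\vartheta}2,\quad\beta'=\beta(n-1,\vartheta'),\quad t=\frac{1-\vartheta}{40\kappa},\quad\varepsilon=\frac{1-\vartheta}8,\quad\eta=\frac{\varepsilon^2t^2}{8\beta'}.$$
The sign $\lesssim$ denotes inequality up to a factor depending only on $n$ and $\vartheta$. We often omit the argument $\lambda$.

*Step 1. Choice of a scale.* Define
$$\omega_0(\lambda)=\operatorname{res}_Y(u(\lambda),\lambda),\qquad\omega(\lambda)=\min\{\omega_0(\lambda),\operatorname{diam}\Gamma_Y(\lambda)\}.$$
The function $\omega_0$ is $3L$-Lipschitz, and $\operatorname{Lip}(\omega)\lesssim L$ by (2.2).

Choose $z(\lambda)\in\Gamma_Y(\lambda)$ with $\|z-u\|\le\omega_0/(1-\vartheta)$. Then $\|z(\lambda)-z(\lambda')\|$ is bounded by each of
$$\operatorname{diam}\Gamma_Y(\lambda)+\frac{L\|\lambda-\lambda'\|}{1-\vartheta}\qquad\text{and}\qquad L\|\lambda-\lambda'\|+\frac{2\omega_0(\lambda)+3L\|\lambda-\lambda'\|}{1-\vartheta}.$$
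So Lemma 2.6 applies with $\tau=4/(1-\vartheta)$. It gives $u^1:\Lambda\to\mathcal H$ with
$$\operatorname{Lip}(u^1)\lesssim L,\qquad\|u^1-z\|\lesssim\omega.\tag{3.1}$$

*Step 2. Moving towards the inside of the values.* Define
$$Y_0(y,\lambda)=J_1\big(y,Y(y,\lambda),\omega(\lambda)\big),\qquad Y_1(y,\lambda)=(1-t)Y(y,\lambda)+t\operatorname{st}Y_0(y,\lambda).$$
Both take values in $\mathcal K_n$ and are contained in $Y(y,\lambda)$. By Lemma 2.4, $Y_0$ is $20$-Lipschitz in $y$, and its Lipschitz constant in $\lambda$ is $\lesssim L$. Since $\vartheta+20\kappa t=\vartheta'$, the mapping $Y_1$ is a $(\vartheta',L_1)$-contraction with $L_1\lesssim L$.

Let $y\in\Gamma_Y(\lambda)$. Then $Y_0(y,\lambda)=Y(y,\lambda)\cap\mathbb B(y,\omega)$, and so $\operatorname{res}_{Y_1}(y,\lambda)\le t\omega$. By (2.3) and convexity,
$$(1-\vartheta)\omega/2\le\operatorname{diam}Y_0(y,\lambda)\le2\omega.$$
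Lemma 2.3(c) therefore gives
$$20t\omega\le\|\Sigma(Y_0(y,\lambda))\|\le\omega\qquad(y\in\Gamma_Y(\lambda)).\tag{3.2}$$

The residual is $2$-Lipschitz in $y$. Comparing $u^1$ with $z$ and using (3.1), we find $\operatorname{res}_{Y_1}(u^1,\lambda)\lesssim\omega$. Apply Lemma 2.5 to $Y_1$ and $u^1$, with a reduction factor small enough in terms of $n$ and $\vartheta$. We obtain $u^2$ with
$$\operatorname{Lip}(u^2)\lesssim L,\qquad\|u^2-u^1\|\lesssim\omega,\qquad\operatorname{res}_{Y_1}(u^2,\lambda)\le(1-\vartheta')\eta\omega.\tag{3.3}$$
By Lemma 2.2 there are points $z^*(\lambda)\in\Gamma_{Y_1}(\lambda)\subset\Gamma_Y(\lambda)$ with $\|u^2-z^*\|\le\eta\omega$. No regularity of $z^*$ is needed. In particular,
$$\operatorname{res}_Y(u^2,\lambda)\le2\eta\omega.\tag{3.4}$$

*Step 3. An almost inscribed ellipsoid.* Put
$$T=t\Sigma(Y_0(u^2,\lambda)),\qquad T^*=t\Sigma(Y_0(z^*,\lambda)),\qquad\ell=\|T\|,\qquad\varrho=\varepsilon^2\ell/2.$$
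The Lipschitz constants of $T,\ell,\varrho$ in $\lambda$ are $\lesssim L$. Moreover,
$$\|T-T^*\|\le20\kappa t\eta\omega\le\eta\omega.$$
With (3.2), this yields
$$t^2\omega\le\ell\le\omega,\qquad 4\beta'\eta\omega\le\varrho\le\omega.\tag{3.5}$$

We have $z^*=(1-t)p+t\operatorname{st}Y_0(z^*,\lambda)$ for some $p\in Y(z^*,\lambda)$. By Lemma 2.3(b) and convexity, $z^*+T^*\mathbb B\subset Y(z^*,\lambda)$. Hence, for $y\in\mathbb B(u^2,\varrho)$ and $v\in\mathbb B$,
$$\begin{aligned}\operatorname{dist}(u^2+Tv,Y(y,\lambda))&\le\|u^2-z^*\|+\|T-T^*\|+\vartheta\|y-z^*\|\\&\le3\eta\omega+\varrho\le\varepsilon^2\ell.\end{aligned}\tag{3.6}$$

*Step 4. Lowering the dimension.* Let $\pi_\lambda$ be the componentwise metric projection onto $\mathbb B(u^2(\lambda),\varrho(\lambda))$. Define
$$Z(\lambda)=u^2+\varepsilon(\ell I-T)\mathbb B,\qquad Y_2(y,\lambda)=Y(\pi_\lambda y,\lambda)\cap Z(\lambda).$$
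Each $Z(\lambda)$ is a product of closed convex sets, and each $\pi_\lambda$ is nonexpansive. The Lipschitz constants of $\lambda\mapsto Z(\lambda)$ and $\lambda\mapsto\pi_\lambda y$ are $\lesssim L$. We claim that $Y_2(y,\lambda)\in\mathcal K_{n-1}$ and that, for all $q\in\mathcal H$,
$$\operatorname{dist}(q,Y_2(y,\lambda))\le\frac{\operatorname{dist}(q,Y(\pi_\lambda y,\lambda))}{1-4\varepsilon}+3\operatorname{dist}(q,Z(\lambda)).\tag{3.7}$$

If $\omega(\lambda)=0$, then (3.4) and (3.5) give $Y_2(y,\lambda)=Z(\lambda)=\{u^2\}$, and both claims hold.

If $\omega(\lambda)>0$, then $\ell>0$. By (3.6), Lemma 2.7 applies in each factor. So $Y_2(y,\lambda)$ is nonempty and (3.7) holds. Some block $T_\nu$ has norm $\ell$. Being positive semidefinite and of finite rank, it has a unit eigenvector $v_\nu$ with eigenvalue $\ell$. The $\nu$th factor of $Z(\lambda)$ lies in the hyperplane through $u^2_\nu$ orthogonal to $v_\nu$. By (3.6), the $\nu$th factor of $Y(\pi_\lambda y,\lambda)$ contains a point within $\varepsilon^2\ell$ of $u^2_\nu+\ell v_\nu$, so it does not lie in this hyperplane. The intersection therefore lowers the dimension of this factor. This proves the claims.

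Apply (3.7) to $q\in Y_2(y',\lambda')$, and then interchange $(y,\lambda)$ and $(y',\lambda')$. Since
$$\frac{\vartheta}{1-4\varepsilon}=\frac{\vartheta}{\vartheta'}\le\vartheta',$$
we see that $Y_2$ is a $(\vartheta',L_2)$-contraction with $L_2\lesssim L$. We may take $L_2\ge\operatorname{Lip}(u^2)$. Also $u^2\in Z(\lambda)$ and $\pi_\lambda u^2=u^2$, so (3.4) and (3.7) give $\operatorname{res}_{Y_2}(u^2,\lambda)\le4\eta\omega$.

*Step 5. Conclusion.* The induction hypothesis, applied to $Y_2$ and $u^2$, gives a $\beta'L_2$-Lipschitz mapping $s$ with $s\in Y_2(s,\lambda)$ and
$$\|s-u^2\|\le4\beta'\eta\omega\le\varrho.$$
Thus $\pi_\lambda s=s$, and hence $s\in Y(s,\lambda)$. Finally, (3.1), (3.3) and (3.5) give
$$\|s-u\|\le\|s-u^2\|+\|u^2-u^1\|+\|u^1-z\|+\|z-u\|\lesssim\omega_0.$$
This completes the induction. $\square$

**Theorem 3.4.** *Assume (H1) and (H2), which hold in particular under (D1)–(D5). Let $\Gamma$ be as in Theorem 3.1.*

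(a) *Each $S(\lambda)$ is nonempty and compact, and*
$$\tilde H(S(\lambda),S(\lambda'))\le\frac{1+\vartheta}{1-\vartheta}L\|\lambda-\lambda'\|.$$

*Assume further that $A,D,E,F$ have convex values and that $\dim P(x,\lambda)\le n<\infty$ for all $(x,\lambda)$. Put $\beta=\beta(n,\vartheta)$. Then:*

(b) *There is $\mathcal R:H^4\times\Omega\to H^4$ such that each $\mathcal R(\cdot,\lambda)$ is a retraction onto $\Gamma(\lambda)$, and*
$$\|\mathcal R(v,\lambda)-\mathcal R(v',\lambda')\|\le4\beta\big(\|v-v'\|+L\|\lambda-\lambda'\|\big).$$

(c) *There is $\hat x:H^4\times\Omega\to H$ such that $S(\lambda)=\{\hat x(v,\lambda):v\in H^4\}$ for all $\lambda\in\Omega$, and*
$$\|\hat x(v,\lambda)-\hat x(v',\lambda')\|\le5\beta\big(\|v-v'\|+L\|\lambda-\lambda'\|\big).$$
*In particular, for every $\lambda_0\in\Omega$ and $x_0\in S(\lambda_0)$ there is a $5\beta L$-Lipschitz function $x:\Omega\to H$ with $x(\lambda_0)=x_0$ and $x(\lambda)\in S(\lambda)$ for all $\lambda$.*

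(d) *Every Lipschitz selection of $\Gamma$ on a subset of $\Omega$ extends to a Lipschitz selection of $\Gamma$ on $\Omega$.*

**Proof.** Part (a) follows from Theorem 3.1, Lemma 2.2 and (H2).

For (b), regard $H^4$ as a product of Hilbert spaces with norms $\|\cdot\|/\alpha_\nu$. Take $\Lambda=H^4\times\Omega$, with the metric of the Hilbert norm
$$|(v,\lambda)|=\Big(\sum_{\nu=1}^4\alpha_\nu^{-2}\|v_\nu\|^2+L^2\|\lambda\|^2\Big)^{1/2}\le2\|v\|+L\|\lambda\|.$$
The mapping $(y,(v,\lambda))\mapsto Y(y,\lambda)$ is a $(\vartheta,2)$-contraction with values in $\mathcal K_n$, and $u(v,\lambda)=v$ is $1$-Lipschitz. Theorem 3.3 gives a $2\beta$-Lipschitz mapping $\mathcal R$ with
$$\mathcal R(v,\lambda)\in\Gamma(\lambda),\qquad\|\mathcal R(v,\lambda)-v\|\le\beta\operatorname{res}_Y(v,\lambda).$$
The last inequality shows that $\mathcal R(v,\lambda)=v$ for $v\in\Gamma(\lambda)$.

For (c), put $\hat x(v,\lambda)=X(\mathcal R(v,\lambda),\lambda)$ and use Theorem 3.1 and (H2). Given $x_0\in S(\lambda_0)$, choose $v$ with $\hat x(v,\lambda_0)=x_0$ and take $x=\hat x(v,\cdot)$.

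For (d), extend the given selection componentwise to a Lipschitz mapping $u:\Omega\to H^4$ by [9], and take $\lambda\mapsto\mathcal R(u(\lambda),\lambda)$. $\square$

**Corollary 3.1.** *Let $D:H\times\Omega\to C(H)$ be a $(\vartheta,L)$-contraction with convex values of dimension at most $n$. Then $\{x:x\in D(x,\lambda)\}$ is a Lipschitz retract of $H$, with a constant depending only on $n$ and $\vartheta$. The retractions can be chosen jointly Lipschitz in the point and the parameter.*

**Proof.** Repeat the proof of Theorem 3.4(b) with $\mathcal H=H$ and $Y=D$. $\square$

**Example 3.1.** In special case (III), let $D(x,\lambda)=D_0(\lambda)$, where $D_0:\Omega\to C(H)$ is any Lipschitz mapping. Conditions (D1)–(D5) hold with $\rho=1$, if the constants that could be zero are taken small and positive. The solution set is $S=D_0$. So every Lipschitz compact-valued mapping is a solution mapping under (D1)–(D5), and a qualitatively stronger conclusion about $S$ than Theorem 3.4(a) requires a further assumption.

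In particular, take $H=\Omega=\mathbb C$ and
$$D_0(te^{\mathrm i\phi})=\{\pm te^{\mathrm i\phi/2}\},\qquad t\ge0.$$
This mapping is $1$-Lipschitz. A continuous selection would give a continuous square root on the unit circle. Hence, without convexity, there may be no continuous solution function, even in the plane.

**Remark 3.1.** In [4], the inequality $\theta<1$ is inferred from condition (3.8) of that paper. The inference also needs $\rho q<r(1-k)$, in the notation used there. For example, take $H=\mathbb R$, $h=I$, $\rho=w=1$ and
$$B=D=F=G=\{x\},\qquad N=-b+0.9d,\qquad M(\cdot,f,\lambda)=\{-0.1f\},$$
with all other data zero. With the admissible constant $\mu=1/2$, the constants of [4] are $k=1/2$, $p=\gamma=r=1$, $q=0.9$ and $\sigma=0$. The inequalities of its condition (3.8) hold strictly, so they persist when the zero constants are made small and positive. Yet (2.1) reads $1=0$. This is why we have stated (D5) directly.

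**Remark 3.2.** Theorem 3.4(a) is obtained by the known arguments of [4,10,12,16]. The new assertions are (b)–(d), together with Theorem 3.3 and Corollary 3.1. Under (D1)–(D5), they require nothing further of $B$, $C$ and $G$, and no relation between $n$ and the contraction constant. For convex-valued $F$ of bounded finite dimension, they also apply throughout the ranges in special case (II). We have not tried to optimize $\beta(n,\vartheta)$, and we do not settle whether the bound on the dimension of the values can be removed.
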